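\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\iv}[1]{\mathbf{#1}}
\newcommand{\rk}{r_{\mathrm{Kr}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Interval Generalized Sylvester Equations with Diagonal Midpoints:\\
A Complexity Dichotomy and Enclosures Beyond the Krawczyk Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

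\begin{abstract}
Fast enclosure methods for the interval equation $\iv{A}X\iv{B}+\iv{C}X\iv{D}=\iv{F}$ begin by making the midpoints of the four coefficients diagonal. We ask how tractable the resulting equation is. For real data with diagonal midpoints, regularity (unique solvability for all choices of the coefficients) is decidable in polynomial time if at most two coefficients are uncertain, and it is coNP-hard for every choice of three. With two uncertain coefficients, an explicit formula encloses the united solution set whenever the equation is regular. With all four uncertain, a polynomial-time method finds an enclosure whenever regularity survives enlarging the radii by the factor $1+\varepsilon$ (complex discs) or $\sqrt2+\varepsilon$ (real intervals). In contrast, for the Sylvester equation with diagonal midpoints the Krawczyk test can lose a factor proportional to the condition number of the midpoint operator. If the radius matrices are symmetric, it loses at most the factor $2$, which is sharp.
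\end{abstract}

\begin{quote}\textbf{Keywords:}
Interval arithmetic; Generalized Sylvester matrix equation; Regularity; Minimal Ger\v{s}gorin set; Computational complexity.
\end{quote}

\section{Introduction}\label{sec1}

Consider the coupled differential equations $\dot u=-Au+Fv$, $\dot v=Dv$. The substitution $w=u-Xv$ decouples them precisely when $AX+XD=F$. Implicit differential equations and descriptor systems lead to the more general equation $AXB+CXD=F$, where $A,C$ have order $m$ and $B,D$ have order $n$. If the data are known only up to tolerances, we obtain the interval generalized Sylvester matrix equation
\begin{equation}\label{main}
\iv{A}X\iv{B}+\iv{C}X\iv{D}=\iv{F}.
\end{equation}
Its united solution set $\Xi$ collects the solutions of all point equations whose entries are chosen, independently, from the given intervals. We call \eqref{main} \emph{regular} if all these point equations are uniquely solvable. Equivalently, $\Xi$ is bounded for every $\iv F$.

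Enclosures for the interval Sylvester equation go back to Seif et al.\ \cite{Seif}. Frommer and Hashemi \cite{FH} and Miyajima \cite{Miy} used spectral decompositions to verify solutions of point equations at cubic cost, and Hashemi and Dehghan \cite{HD} treated the interval Lyapunov equation in this way. Dehghani-Madiseh and Hlad\'{\i}k \cite{DH} extended the approach to \eqref{main}. Assuming simultaneous diagonalizability, they pass to an equation of the same form in which
\begin{equation}\label{diag}
A^c=\Diag(a),\qquad B^c=\Diag(b),\qquad C^c=\Diag(c),\qquad D^c=\Diag(d),
\end{equation}
and then apply a Krawczyk operator. They later studied the parametric equation \cite{DH2}. These methods rest on sufficient conditions for regularity, as do the preconditioning techniques for general parametric systems \cite{SH}. Popova \cite{Pop} gave necessary and sufficient conditions for affine parametric matrices, but they involve exponentially many tests.

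For an ordinary interval system $\iv{A}x=\iv{b}$, a diagonal midpoint removes the difficulty altogether. Regularity, which is coNP-hard in general \cite{PR}, becomes equivalent to $\rho(|A^c|^{-1}A^\Delta)<1$. This is exactly the condition under which the Krawczyk test can succeed \cite{Neu}. Even the interval hull is given by the Hansen--Bliek--Rohn formula \cite{Rohn93}. This suggests a question that appears not to have been considered:
\begin{quote}
\emph{Does \eqref{diag} do the same for the matrix equation? Can regularity be decided efficiently, and can $\Xi$ be enclosed whenever the equation is regular?}
\end{quote}

Call a coefficient \emph{uncertain} if its radius is nonzero. Under \eqref{diag}, our answers are as follows.
\begin{enumerate}
\item For real data with at most two uncertain coefficients, the answer to both questions is yes (Theorems \ref{thm-two} and \ref{thm-formula}, Remark \ref{rem-rest}). This covers $\iv AX+X\iv D=\iv F$ and $\iv AX\iv B+X=\iv F$. For these equations, regularity is certified by at most $2\min(m,n)$ real numbers, and the same numbers give a closed-form enclosure.
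\item For real data and any three uncertain coefficients, deciding regularity is coNP-hard (Theorem \ref{thm-hard}).
\item With four uncertain coefficients, an enclosure can be found in polynomial time, provided that regularity survives enlarging the radii by the factor $1+\varepsilon$ for complex discs, or $\sqrt2+\varepsilon$ for real intervals (Theorem \ref{thm-four}).
\item The Krawczyk test has no such guarantee. For $\iv AX+X\iv D=\iv F$, the radii it can handle may be too small by a factor proportional to the condition number of the midpoint operator, and the loss is unbounded already for $m=n=3$. For symmetric radius matrices the sharp factor is $2$ (Theorem \ref{thm-gap}).
\end{enumerate}
These statements concern the equation with diagonal midpoints. Its enclosures transfer to the original equation as in \cite{DH}. We do not analyse the overestimation caused by the preconditioning itself.

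We build on three classical tools: minimal Ger\v{s}gorin sets, due to Varga \cite{Var} and extended to pencils in \cite{KCV}; Rosenblum's contour integral \cite{Ros}; and Kingman's log-convexity argument \cite{Kin}. Describing solvability by the disjointness of two perturbed spectra is familiar in the normwise theory \cite{Varah}. The step behind the first result is Lemma \ref{lem-circle}, which controls a resolvent on a whole circle by its bounds at two real points.

\subsubsection*{Notation.}
Interval quantities are set in boldface, with midpoint $x^c$, radius $x^\Delta$ and magnitude $|\iv x|$. For $\K\in\{\R,\C\}$ we write $\langle x^c,x^\Delta\rangle=\{x\in\K:|x-x^c|\le x^\Delta\}$. Thus an equation with real midpoints can be read \emph{over $\R$} or \emph{over $\C$}. Absolute values, maxima and inequalities of matrices are entrywise, and $\circ$ and $./$ denote the entrywise product and quotient. The spectral radius is $\rho$, the all-ones matrix is $J$, and $\hat\K=\K\cup\{\infty\}$. Polynomial time refers to the bit model with rational (or Gaussian rational) data.

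Section \ref{sec2} contains the theory, Section \ref{sec3} gives examples on which the Krawczyk test fails, and Section \ref{sec4} concludes.

\section{Regularity and enclosures for diagonal midpoints}\label{sec2}

From now on we assume \eqref{diag}. The midpoint equation reads $S\circ X=F^c$, where
\[
S=ab^\top+cd^\top .
\]
We assume that $S$ has no zero entry, since otherwise \eqref{main} is not regular.

\subsection{Two Ger\v{s}gorin sets and a contour between them}

\begin{definition}
The \emph{regularity radius} $r_\K\in(0,\infty]$ is the supremum of all $t\ge0$ such that \eqref{main} is regular over $\K$ when $A^\Delta,B^\Delta,C^\Delta,D^\Delta$ are multiplied by $t$.
\end{definition}

We represent $\lambda\in\hat\C$ by a nonzero vector $z=(\xi,\eta)$ with $\lambda=\eta/\xi$. By the classical criterion \cite{Chu}, the equation $AXB+CXD=F$ is uniquely solvable if and only if there is no $z\neq0$ for which both $\xi A+\eta C$ and $\eta B-\xi D$ are singular. Put
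\[
\varphi_i(z)=\xi a_i+\eta c_i,\qquad \psi_j(z)=\eta b_j-\xi d_j .
\]
Since $S_{ij}\ne0$, these two linear forms are independent. Hence their zeros $\alpha_i,\beta_j\in\hat\C$ are well defined, and $\alpha_i\ne\beta_j$. The nonnegative matrices
\begin{align*}
H_1(\lambda)&=(|\xi|A^\Delta+|\eta|C^\Delta)\Diag(|\varphi(z)|)^{-1},\\
H_2(\lambda)&=\Diag(|\psi(z)|)^{-1}(|\eta|B^\Delta+|\xi|D^\Delta)
\end{align*}
depend only on $\lambda$. They are defined away from the $\alpha_i$ and the $\beta_j$, respectively. Define the closed subsets of $\hat\C$
\[
\Gamma_1=\{\alpha_1,\dots,\alpha_m\}\cup\{\lambda:\rho(H_1(\lambda))\ge1\},\qquad
\Gamma_2=\{\beta_1,\dots,\beta_n\}\cup\{\lambda:\rho(H_2(\lambda))\ge1\}.
\]
The following lemma is a version of the sharpness of minimal Ger\v{s}gorin sets \cite{Var,KCV}.

\begin{lemma}\label{lem-gersh}
We have $\lambda\in\Gamma_1$ if and only if $\xi A+\eta C$ is singular for some complex $A\in\iv A$, $C\in\iv C$. If the midpoints are real and $\lambda\in\hat\R$, then $A$ and $C$ can be chosen real. The same holds for $\Gamma_2$ and $\eta B-\xi D$.
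\end{lemma}

\begin{proof}
For $\lambda=\alpha_i$ take the midpoints. Otherwise $E=\Diag(\varphi(z))$ is invertible, and $\xi A+\eta C=(I+Y)E$ with $|Y|\le H_1(\lambda)$. This matrix is nonsingular if $\varrho:=\rho(H_1(\lambda))<1$.

If $\varrho\ge1$, choose unimodular $\omega,\omega'$ with $\omega\xi=|\xi|$ and $\omega'\eta=|\eta|$, and put
\[
A=A^c-\varrho^{-1}\omega A^\Delta|E|^{-1}E,\qquad C=C^c-\varrho^{-1}\omega' C^\Delta|E|^{-1}E .
\]
Then $\xi A+\eta C=(I-\varrho^{-1}H_1(\lambda))E$ is singular by the Perron--Frobenius theorem. For real midpoints and real $z$ these choices are real. The claim for $\Gamma_2$ follows by transposition.
\end{proof}

\begin{prop}\label{prop-crit}
\begin{enumerate}
\item[(i)] Equation \eqref{main} is regular over $\C$ if and only if $\Gamma_1\cap\Gamma_2=\emptyset$.
\item[(ii)] If the midpoints are real and \eqref{main} is regular over $\R$, then $\Gamma_1\cap\Gamma_2\cap\hat\R=\emptyset$.
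\item[(iii)] If the midpoints are real, then $r_\C\le r_\R\le\sqrt2\,r_\C$. The constant $\sqrt2$ is best possible.
\end{enumerate}
\end{prop}

\begin{proof}
Parts (i) and (ii) follow from Lemma \ref{lem-gersh} and the solvability criterion, because $(A,C)$ and $(B,D)$ vary independently.

In (iii), the first inequality is clear. Suppose that $z$ represents a point of $\Gamma_1\cap\Gamma_2$ when the radii are multiplied by $t$. Two lines through the origin of $\C$ meet at an angle of at most $\pi/2$. Hence, after multiplying $z$ by a unimodular number, we may assume $|\mathrm{Re}\,\xi|\ge|\xi|/\sqrt2$ and $|\mathrm{Re}\,\eta|\ge|\eta|/\sqrt2$. The real vector $p=\mathrm{Re}\,z\neq0$ satisfies $|\varphi_i(p)|\le|\varphi_i(z)|$. So either some $\varphi_i(p)$ vanishes, or $\sqrt2H_1(p)\ge H_1(z)$. The same holds for $\psi$ and $H_2$. Thus $p$ represents a point of $\Gamma_1\cap\Gamma_2$ when the radii are multiplied by $\sqrt2\,t$, and (ii) gives $r_\R\le\sqrt2\,t$.

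For sharpness, let $m=n=1$ and let all midpoints and radii equal $1$. Then $r_\R=1$. The choice $A=B=(1+\ii)/2$, $C=D=(1-\ii)/2$ gives $AB+CD=0$, so $r_\C\le1/\sqrt2$.
\end{proof}

Both of our enclosure methods come from the next lemma.

\begin{lemma}\label{lem-contour}
Let $\Omega\subset\hat\C$ be a closed set that contains every $\alpha_i$ and no $\beta_j$. Suppose that $\partial\Omega$ consists of finitely many bounded segments or circles and does not meet $\Gamma_1\cup\Gamma_2$. Let $L$, $R$, $W$ be matrices such that
\[
(I-H_1(\lambda))^{-1}\le L,\qquad (I-H_2(\lambda))^{-1}\le R\qquad(\lambda\in\partial\Omega),
\]
\[
W_{ij}\ge\frac1{2\pi}\int_{\partial\Omega}\frac{|d\lambda|}{|\varphi_i(1,\lambda)\,\psi_j(1,\lambda)|}.
\]
Then \eqref{main} is regular over $\C$. Moreover, for any $\tilde X$ and $\iv G=\iv F-(\iv A\tilde X)\iv B-(\iv C\tilde X)\iv D$,
\begin{equation}\label{encl}
\Xi\subseteq\tilde X+\iv G./S+\big\langle0,\;W\circ(L|\iv G|R-|\iv G|)\big\rangle .
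\end{equation}
\end{lemma}

\begin{proof}
Fix point data $A,B,C,D,F$, and move the coefficients linearly from the midpoints to these values. By Lemma \ref{lem-gersh}, the binary form $\det(\xi A+\eta C)$ never vanishes on $\partial\Omega$. Its $m$ roots in $\hat\C$ move continuously and start at the $\alpha_i$, so they stay in the interior of $\Omega$. Likewise, the roots of $\det(\eta B-\xi D)$ stay outside $\Omega$. This proves regularity.

The error $Z=X-\tilde X$ solves $AZB+CZD=G$ for some $G\in\iv G$. With $P=A+\lambda C$ and $T=\lambda B-D$, this reads $PZB-CZT=G$. On $\partial\Omega$ we therefore have
\[
P^{-1}GT^{-1}=ZBT^{-1}-P^{-1}CZ .
\]
If $\infty\notin\Omega$, then $C$ is invertible. In this case $P^{-1}C=(\lambda I+C^{-1}A)^{-1}$ has all its poles in $\Omega$, while $T^{-1}$ is holomorphic there. Consequently
\begin{equation}\label{ros}
Z=-\frac1{2\pi\ii}\int_{\partial\Omega}P^{-1}GT^{-1}\,d\lambda .
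\end{equation}
If $\infty\in\Omega$, then $B$ is invertible and $BT^{-1}=(\lambda I-DB^{-1})^{-1}$. The same argument on the bounded complement of $\Omega$ again gives \eqref{ros}.

Let $E$ and $E'$ be the diagonal midpoints of $P$ and $T$. Then $P=(I+Y)E$ and $T=E'(I+Y')$, with $|Y|\le H_1(\lambda)$ and $|Y'|\le H_2(\lambda)$. The Neumann series gives $|(I+Y)^{-1}-I|\le L-I$ and $|(I+Y')^{-1}-I|\le R-I$. Hence
\[
|P^{-1}GT^{-1}-E^{-1}GE'^{-1}|\le|E|^{-1}\big(L|G|R-|G|\big)|E'|^{-1}.
\]
Applied to the midpoint coefficients, \eqref{ros} represents $G./S$. Subtracting the two integrals yields $|Z-G./S|\le W\circ(L|G|R-|G|)$. Since $L\ge I$ and $R\ge I$, the right-hand side is monotone in $|G|$, and \eqref{encl} follows.
\end{proof}

\subsection{Two uncertain coefficients}

In this subsection the midpoints are real. We call \eqref{main} \emph{split} if at most one of $\iv A,\iv C$ is uncertain and at most one of $\iv B,\iv D$ is uncertain. This covers four of the six pairs of coefficients. The other two pairs are elementary and are treated in Remark \ref{rem-rest}.

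\begin{lemma}\label{lem-circle}
Let the equation be split, let $\nu\in\{1,2\}$, and let $s<s'$ be real numbers outside $\Gamma_\nu$. Then every point $\lambda$ of the circle with diameter $[s,s']$ lies outside $\Gamma_\nu$, and
\[
(I-H_\nu(\lambda))^{-1}\le\max\big\{(I-H_\nu(s))^{-1},\,(I-H_\nu(s'))^{-1}\big\}.
\]
\end{lemma}

\begin{proof}
By transposition it suffices to treat $\nu=1$. We have $H_1=\Delta\Diag(h)$ with a constant matrix $\Delta\ge0$ and $h_i=|\chi/\varphi_i|$, where $\chi$ is one of the coordinates $\xi,\eta$.

Let $\lambda\neq s,s'$ lie on the circle. Then $(\lambda-s)/(s'-\lambda)=\ii y$ with real $y\ne0$. So $\lambda$ is represented by $z=p+\ii q$, where $p=(1,s)$ and $q=y(1,s')$. The forms $\varphi_i$ and $\chi$ have real coefficients, whence
\[
|\varphi_i(z)|^2=\varphi_i(p)^2+\varphi_i(q)^2>0,\qquad|\chi(z)|^2=\chi(p)^2+\chi(q)^2 .
\]
If $\chi(p)=0$, then $h(\lambda)\le h(s')$ and we are done. The case $\chi(q)=0$ is the same. Otherwise put $\theta=\chi(p)^2/|\chi(z)|^2\in(0,1)$, which does not depend on $i$. Then
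\[
h_i(\lambda)^{-2}=\theta\,h_i(s)^{-2}+(1-\theta)\,h_i(s')^{-2},
\]
and the arithmetic--geometric mean inequality gives $h_i(\lambda)\le h_i(s)^\theta h_i(s')^{1-\theta}$.

Every entry of $H_1^k$ is a polynomial in $h$ with nonnegative coefficients. Applying the same inequality to each monomial, we obtain
\[
H_1(\lambda)^k\le\theta H_1(s)^k+(1-\theta)H_1(s')^k\qquad(k\ge0).
\]
Summing over $k$ proves both claims.
\end{proof}

\begin{definition}
The points $\alpha_i$ and $\beta_j$ cut $\hat\R$ into open arcs. A \emph{gap} is such an arc with some $\alpha_i$ at one end and some $\beta_j$ at the other. A \emph{separating set} $\mathcal P\subset\R$ consists of one point from each gap, none of which lies in $\Gamma_1\cup\Gamma_2$.
\end{definition}

The number $g$ of gaps is even, and $2\le g\le2\min(m,n)$. A separating set cuts $\hat\R$ into $g$ closed arcs, which alternately contain only $\alpha$'s and only $\beta$'s. For each arc of the first kind, take the closed disc of $\hat\C$ that is symmetric about $\hat\R$ and meets it in this arc. These discs are pairwise disjoint. We denote their union by $\Omega_{\mathcal P}$.

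\begin{theorem}\label{thm-two}
For a split equation with real diagonal midpoints, the following are equivalent:
\begin{enumerate}
\item[(a)] the equation is regular over $\R$;
\item[(b)] $\Gamma_1\cap\Gamma_2\cap\hat\R=\emptyset$;
\item[(c)] a separating set exists;
\item[(d)] the equation is regular over $\C$.
\end{enumerate}
In particular, $r_\R=r_\C$. In polynomial time one can decide these conditions and, if they hold, compute a rational separating set.
\end{theorem}

\begin{proof}
Proposition \ref{prop-crit} gives (a)$\Rightarrow$(b).

Assume (b). The closure of a gap is connected, and it meets both $\Gamma_1$ and $\Gamma_2$. It is therefore not covered by these closed sets, which are disjoint on $\hat\R$. The uncovered part is open, so it contains a finite point. This gives (c).

Assume (c). By Lemma \ref{lem-circle}, the boundary of $\Omega_{\mathcal P}$ avoids $\Gamma_1\cup\Gamma_2$. Lemma \ref{lem-contour} then gives (d). Finally, (d)$\Rightarrow$(a) is trivial.

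To decide (c), cut $\R$ at $0$ and at the finite $\alpha_i,\beta_j$. On each resulting interval, the matrices
\[
\Diag(|\varphi(1,\lambda)|)-A^\Delta-|\lambda|C^\Delta,\qquad\Diag(|\psi(1,\lambda)|)-|\lambda|B^\Delta-D^\Delta
\]
are affine in $\lambda$ with rational coefficients. A point lies outside $\Gamma_1\cup\Gamma_2$ exactly when both are nonsingular M-matrices, that is, when all their leading principal minors are positive \cite{BP}. These minors are univariate polynomials of degree at most $\max(m,n)$, and they can be computed by interpolation. Real root isolation yields, in polynomial time, a rational point in each open subinterval determined by their roots \cite{BPR}. Testing these points decides (c) and produces $\mathcal P$.
\end{proof}

A separating set also yields an enclosure, with no iteration and no $\epsilon$-inflation.

\begin{theorem}\label{thm-formula}
Consider a regular split equation with real diagonal midpoints, and let $\mathcal P$ be any separating set. Put $u_{ij}(s)=(a_i+sc_i)/(sb_j-d_j)$. Then the enclosure \eqref{encl} holds with
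\[
L=\max_{s\in\mathcal P}\,(I-H_1(s))^{-1},\qquad R=\max_{s\in\mathcal P}\,(I-H_2(s))^{-1},
\]
\[
W_{ij}=\frac1{|S_{ij}|}\left(1+\ln\frac{\max_{s\in\mathcal P}|u_{ij}(s)|}{\min_{s\in\mathcal P}|u_{ij}(s)|}\right).
\]
Given $\mathcal P$, it can be evaluated in $O(g(m^3+n^3))$ operations.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem-contour} to $\Omega_{\mathcal P}$. By Lemma \ref{lem-circle}, the matrices $L$ and $R$ are admissible. To check $W$, fix $i,j$ and substitute $u=u_{ij}(\lambda)$. Since $du/u=-S_{ij}\,d\lambda/(\varphi_i\psi_j)$, we have to bound $\frac1{2\pi}\int|du|/|u|$.

The map $u$ is a real M\"obius transformation with $u(\alpha_i)=0$ and $u(\beta_j)=\infty$. It takes $\Omega_{\mathcal P}$ to disjoint bounded discs with real diameters, and exactly one of them contains $0$. Consider one of the discs, with centre $x$, radius $\varrho$ and real boundary points $u',u''$. Put $\mu=\max(|x|,\varrho)$ and $\tau=\min(|x|,\varrho)/\mu<1$. Parseval's identity for $(1+\tau e^{\ii\vartheta})^{-1/2}$ gives
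\[
\frac1{2\pi}\oint\frac{|du|}{|u|}=\frac\varrho\mu\sum_{k\ge0}\Big(\prod_{l=1}^k\frac{2l-1}{2l}\Big)^2\tau^{2k}\le\frac\varrho\mu\sum_{k\ge0}\frac{\tau^{2k}}{2k+1}.
\]
The right-hand side equals $\artanh\tau$ if the disc omits $0$. It is at most $1+\artanh\tau$ otherwise. In both cases $\artanh\tau=\frac12\big|\ln|u'/u''|\big|$.

Let $[-u_-,u_+]$ be the diameter of the disc that contains $0$, and let $U=\max_{\mathcal P}|u|$. Since the diameters are disjoint, the sum over all discs is at most
\[
1+\frac12\Big|\ln\frac{u_+}{u_-}\Big|+\frac12\ln\frac U{u_+}+\frac12\ln\frac U{u_-}=1+\ln\frac U{\min(u_+,u_-)}\le|S_{ij}|W_{ij}.
\]
The cost is dominated by $g$ inversions of order $m$ and $g$ inversions of order $n$.
\end{proof}

\begin{remark}
For $\tilde X=F^c./S$, the term $\iv G./S$ in \eqref{encl} is the matrix $\iv M$ of the Krawczyk operator in \cite{DH}. If all five radii are $O(t)$ and $\mathcal P$ is fixed, the last term of \eqref{encl} is $O(t^2)$. So the larger range of validity costs nothing to first order.

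In practice, $\mathcal P$ can be found by bisecting each gap, always keeping one end in $\Gamma_1$ and the other in $\Gamma_2$. A test point in both sets disproves regularity. For a regular equation the two sets have positive distance on $\hat\R$, so the bisection reaches a point outside both.
\end{remark}

\begin{remark}\label{rem-rest}
If only $\iv A$ and $\iv C$ are uncertain, then $\Gamma_2=\{\beta_1,\dots,\beta_n\}$. Regularity over either field then means that $\rho(H_1(\beta_j))<1$ for all $j$, which is again an M-matrix test. The $j$th column of $X$ solves an ordinary interval system with the matrix $b_j\iv A+d_j\iv C$, whose midpoint is diagonal, so the formula of \cite{Rohn93} encloses it. The pair $\iv B,\iv D$ follows by transposition. Thus every choice of at most two uncertain coefficients is tractable.
\end{remark}

\begin{remark}\label{rem-hull}
For split equations, an efficient formula for the exact hull cannot be expected. Let $B=C=I$, $A=I+e_1u^\top$ and $D=I+ve_1^\top$, where $u_1=v_1=0$ and the other entries of $u,v$ range over $[-1,1]$. Let $F$ be a point matrix whose first row and column vanish. Back substitution gives $X_{11}=u^\top Fv/4$, and maximizing this is NP-hard \cite{Rohn00}.
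\end{remark}

\subsection{Three uncertain coefficients}

When both $\iv A$ and $\iv C$ are uncertain, the two pencils may share only nonreal eigenvalues. We use this to encode a hard problem.

\begin{theorem}\label{thm-hard}
Fix any three of the four coefficients. Deciding regularity over $\R$ is coNP-hard for equations with rational diagonal midpoints in which only these three are uncertain. This holds even if $\min(m,n)=2$.
\end{theorem}

\begin{proof}
By transposing the equation and exchanging its two terms, we can move any coefficient to any position. So we may assume that $\iv B$ is the exact one.

\emph{Step 1: a sign problem.} One-in-three satisfiability without negations is NP-complete \cite{Sch}. Given an instance with $K-1$ variables, form a $0$--$1$ matrix $M$ with $K$ columns. Each clause gives a row with ones at its three variables and in column $K$. The instance is satisfiable if and only if $M\epsilon=0$ for some $\epsilon\in\{\pm1\}^K$, as one sees by normalizing $\epsilon_K=1$.

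Let $\pi_j$ be a Gaussian prime dividing the $j$th prime that is congruent to $1$ modulo $4$. These primes grow polynomially in $j$. Hence the Gaussian rationals
\[
w_k=u_k+\ii v_k=\prod_j(\pi_j/\bar\pi_j)^{M_{jk}},\qquad u_k^2+v_k^2=1,
\]
are computable in polynomial time. By unique factorization in $\mathbb Z[\ii]$,
\begin{equation}\label{signs}
\prod_kw_k^{\epsilon_k}\in\{1,-1\}\quad\Longleftrightarrow\quad M\epsilon=0 .
\end{equation}

\emph{Step 2: the equation.} Let $n=2$, $B=I$, $D^c=-I$ and $D^\Delta=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The eigenvalues of the real matrices $D\in\iv D$ fill the cross
\[
\mathcal C=[-2,0]\cup\{-1+\ii y:|y|\le1\}.
\]

We specify $\iv A$ and $\iv C$ by listing the rows of the homogeneous system with matrix $A+\lambda C$. The rows come in blocks of two. Each block has an input $x$ and two unknowns of its own, $x'$ and the output $x''$:
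\begin{align*}
\text{type }0:&\quad(\lambda-1)x'=5\sigma\lambda x,&(\lambda-2)x''&=\sigma'x';\\
\text{type }k:&\quad x'=\sigma\lambda x,&x''&=\sigma'u_kx+\tfrac12\sigma''v_k\lambda x'.
\end{align*}
Every block has its own parameters $\sigma,\sigma',\sigma''\in[-1,1]$. For each $k=1,\dots,K$, take six blocks of type $0$ and one of type $k$. Arrange all $7K$ blocks in a ring, so that the output of each is the input of the next. The left-hand sides define diagonal midpoints of order $m=14K$. Each parameter occurs in exactly one off-diagonal entry of $A$ or $C$, so the right-hand sides define the radii.

Let $\lambda\in\mathcal C$ and $\gamma(\lambda)=5\lambda/((\lambda-1)(\lambda-2))$. The $k$th group of seven blocks multiplies its input by
\[
f_k=\gamma(\lambda)^6\big(\sigma_ku_k+\tfrac12\tau_kv_k\lambda^2\big),
\]
where $(\sigma_k,\tau_k)$ ranges exactly over $[-1,1]^2$. One input determines all the unknowns. Hence the equation fails to be regular if and only if $\prod_kf_k=1$ for some $\lambda\in\mathcal C$ and some values of the parameters.

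\emph{Step 3: $|f_k|<1$ on $\mathcal C\setminus\{-1\pm\ii\}$.} For $\lambda=-x$ with $0\le x\le2$, we have $|\gamma|^2\le25/(3+2\sqrt2)^2<3/4$. By the Cauchy--Schwarz inequality,
\[
|f_k|^2\le(3/4)^6(1+x^4/4)\le3645/4096<1 .
\]
For $\lambda=-1+\ii y$, put $s=1+y^2\in[1,2]$. Then $|\lambda|^2=s$ and $\mathrm{Re}\,\lambda^2=2-s$, so
\[
\big|\sigma_ku_k+\tfrac12\tau_kv_k\lambda^2\big|^2\le1+|u_kv_k|(2-s)\le\frac{4-s}2\le\frac2s .
\]
Therefore
\[
|f_k|^2\le\Phi(s):=\frac2s\left(\frac{25s}{(s+3)(s+8)}\right)^6 .
\]
On $[1,2]$ we have $s\Phi'/\Phi=-1+6\big(1-\frac s{s+3}-\frac s{s+8}\big)\ge\frac75$. Since $\Phi(2)=1$, it follows that $|f_k|<1$ for $s<2$.

\emph{Step 4: the two remaining points.} At $\lambda=-1\pm\ii$ we have $\gamma=-1$ and $\lambda^2/2=\mp\ii$. Thus $f_k=\sigma_ku_k\mp\ii\tau_kv_k$ and $|f_k|\le1$. The values of modulus one are exactly $\pm w_k$ and $\pm w_k^{-1}$. So $\prod_kf_k=1$ is attainable if and only if \eqref{signs} holds for some $\epsilon$. The equation is therefore regular exactly when the instance is unsatisfiable.
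\end{proof}

\subsection{A subdivision method for the general equation}

Theorem \ref{thm-hard} leaves room for a method that needs some slack in the radii. The following one allows complex midpoints and four uncertain coefficients.

\begin{theorem}\label{thm-four}
For equations with diagonal midpoints there is an algorithm, polynomial in the input length and in $1/\varepsilon$, that either reports failure, or proves regularity over $\C$ and returns a bounded enclosure of $\Xi$. It does not fail if $r_\C>1+\varepsilon$. For real midpoints it does not fail if $r_\R>\sqrt2\,(1+\varepsilon)$.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition \ref{prop-crit}(iii). After rescaling $\varepsilon$, we may assume that $1/\varepsilon$ is a positive integer, and it suffices to succeed when $r_\C>(1+\varepsilon)^4$. Let $N\ge m+n$ be the input length. Put $\delta=2^{-K}$, where $K$ is a sufficiently large fixed polynomial in $N$ and $1/\varepsilon$. Call $0$, $\infty$, the $\alpha_i$ and the $\beta_j$ \emph{special points}.

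\emph{The algorithm.} Start with the square $|\mathrm{Re}\,\lambda|,|\mathrm{Im}\,\lambda|\le1/\delta$. Split a square $Z$ into four as long as $\diam Z>\delta$ and $\diam Z>\varepsilon\,d(Z)$, where $d(Z)$ is its distance to the finite special points. There are $O(K)$ levels, and $O(N/\varepsilon^2)$ squares are split on each. The \emph{cells} are the final closed squares, with coordinates $z=(1,\lambda)$, and the closed exterior of the initial square, with coordinates $z=(1/\lambda,1)$.

For a cell $Z$, form $H_\nu(Z)$ from the formula for $H_\nu$ by replacing $|\xi|,|\eta|$ by their maxima and $|\varphi_i|,|\psi_j|$ by their minima on $Z$. For the exterior cell, take the extrema over $|1/\lambda|\le\delta$. Round the entries up to rationals, by a factor of at most $1+\varepsilon$. Say that $Z$ has \emph{type $\nu$} if the minima used in $H_\nu(Z)$ are positive and $\rho(H_\nu(Z))<1$. This is an M-matrix test. A cell of type $\nu$ does not meet $\Gamma_\nu$. If some cell has neither type, report failure.

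Otherwise let $\Omega$ be the union of the cells of type $2$. It contains every $\alpha_i$ and no $\beta_j$. Each point of $\partial\Omega$ lies in a cell of type $1$ and in a cell of type $2$, so Lemma \ref{lem-contour} applies. For $L$ and $R$, take the maxima of $(I-H_\nu(Z))^{-1}$ over the cells of type $\nu=1$ and $\nu=2$, respectively. For $W_{ij}$, divide the total perimeter of the squares by the least minimum of $|\varphi_i|$ on cells of type $1$ and by the least minimum of $|\psi_j|$ on cells of type $2$. This is valid for the exterior cell too, because $|\lambda|\ge1$ there. All steps take polynomial time.

\emph{Success.} Suppose that $r_\C>(1+\varepsilon)^4$. By Proposition \ref{prop-crit}(i), every $\lambda$ has an index $\nu$ for which $H_\nu(\lambda)$ is defined and $\rho(H_\nu(\lambda))<(1+\varepsilon)^{-4}$.

On a square with $\diam Z\le\varepsilon\,d(Z)$, each of $|\xi|,|\eta|,|\varphi_i|,|\psi_j|$ varies by a factor of at most $1+\varepsilon$. Taking any $\lambda\in Z$ and its index $\nu$, we get $H_\nu(Z)\le(1+\varepsilon)^3H_\nu(\lambda)$. So $Z$ has type $\nu$.

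Every other cell lies, in its own coordinate, within distance $2\delta/\varepsilon$ of a special point $\lambda_0$. Take the index $\nu$ of $\lambda_0$ and put $M=(1+\varepsilon)^3H_\nu(\lambda_0)$. The denominators in $H_\nu(\lambda_0)$ are moduli of nonzero Gaussian rationals of polynomial length. Hence there is a polynomial $p$ such that, for large $K$, the matrix $H_\nu(Z)$ is defined and
\[
M\le2^{p(N)}J,\qquad H_\nu(Z)\le M+2^{p(N)}(\delta/\varepsilon)J .
\]
Since $\rho(M)<1/(1+\varepsilon)$, we have $|\det(I-M)|\ge(\varepsilon/2)^N$. Let $e$ be the all-ones vector and $x=(I-M)^{-1}e>0$. By Cramer's rule, $\log\|x\|_1$ is bounded by a polynomial in $N$ and $1/\varepsilon$. For large $K$ we obtain
\[
H_\nu(Z)x\le x-e+2^{p(N)}(\delta/\varepsilon)\|x\|_1\,e<x,
\]
so $Z$ has type $\nu$.
\end{proof}

\subsection{How much the Krawczyk test loses}

We now take the Sylvester equation $\iv AX+X\iv D=\iv F$, for which $S_{ij}=a_i+d_j$. Its Kronecker matrix $\iv Q=I\otimes\iv A+\iv D^\top\otimes I$ has midpoint $\Lambda=\Diag(\vect S)$ and radius $Q^\Delta=I\otimes A^\Delta+(D^\Delta)^\top\otimes I$. Put
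\[
\rk=\frac1{\rho(|\Lambda|^{-1}Q^\Delta)},\qquad\kappa=\frac{\max_{i,j}|S_{ij}|}{\min_{i,j}|S_{ij}|}.
\]
Thus $\kappa$ is the condition number of the midpoint operator.

The inclusion test of \cite{DH} forces $|\Lambda|^{-1}Q^\Delta x^\Delta<x^\Delta$, where $x^\Delta$ is the radius of the trial box. Conversely, it holds for a large multiple of any such box centred at zero. So it can succeed if and only if $\rk>1$. The same inequality characterizes regularity of the interval matrix $\iv Q$, and it therefore limits every method that treats the entries of $\iv Q$ as independent. The usual condition for parametric matrices, $\rho\big(\sum_kp_k^\Delta|\Lambda^{-1}Q^{(k)}|\big)<1$ (see \cite{Pop,SH}), involves the same matrix, because $\Lambda$ is diagonal.

\begin{theorem}\label{thm-gap}
Consider $\iv AX+X\iv D=\iv F$ with diagonal midpoints. Let $r=r_\C$, which equals $r_\R$ for real midpoints.
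\begin{enumerate}
\item[(i)] We have $\rk\le r\le2\kappa\,\rk$.
\item[(ii)] If $A^\Delta$ and $D^\Delta$ are symmetric, possibly after positive diagonal similarities, then $r\le2\rk$.
\item[(iii)] There are real equations with arbitrarily large $\kappa$ and $r>\kappa\,\rk/9$. The constant $2$ in (ii) is best possible for real equations. The ratio $r/\rk$ is unbounded on real equations with $m=n=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regularity of $\iv Q$ implies regularity of the equation, so $\rk\le r$. Let $0<t<r$. For the radii multiplied by $t$, we have $\beta_j\notin\Gamma_1$ and $\alpha_i\notin\Gamma_2$. This means that
\begin{equation}\label{slices}
\rho\big(tA^\Delta\Diag(|S_{*j}|)^{-1}\big)<1,\qquad\rho\big(t\Diag(|S_{i*}|)^{-1}D^\Delta\big)<1
\end{equation}
for all columns $S_{*j}$ and all rows $S_{i*}$. Hence $t\rho(A^\Delta)$ and $t\rho(D^\Delta)$ are less than $\max|S_{ij}|$. Since $\rho(Q^\Delta)=\rho(A^\Delta)+\rho(D^\Delta)$, we get $t/\rk<2\kappa$. This proves (i).

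Positive diagonal similarities change neither \eqref{slices} nor $\rk$, so in (ii) we may assume symmetry. Then \eqref{slices} says that $|\Lambda|-tI\otimes A^\Delta$ and $|\Lambda|-tD^\Delta\otimes I$ are positive definite. So is their sum $2|\Lambda|-tQ^\Delta$, whence $t/\rk<2$.

Part (iii) is proved by Examples \ref{ex1}--\ref{ex3}.
\end{proof}

Part (ii) applies to positive radius matrices of rank one. For instance, preconditioning with a matrix $U$ turns equal tolerances into a multiple of $|U^{-1}|J|U|$. In this situation the test of \cite{DH} is within a factor $2$ of the best possible for the preconditioned equation.

\section{Examples}\label{sec3}

All examples are real Sylvester equations with $m=n$, and all bounds are derived analytically. Let $\Pi$ be the cyclic shift, with $\Pi_{i,i+1}=1$ and indices taken modulo $n$.

\begin{example}\label{ex1}
Let $n\ge2$, $a_i=-4i$, $d_j=4j+2$, $A^\Delta=\Pi$ and $D^\Delta=\Pi^\top$. Then $\alpha_i=4i$, $\beta_j=4j+2$ and $\kappa=2n-1$. The graph of $|\Lambda|^{-1}Q^\Delta$ contains the cycle
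\begin{equation}\label{stair}
(1,1),\,(2,1),\,(2,2),\,\dots,\,(n,n),\,(1,n).
\end{equation}
The product of the $|S_{ij}|$ along it is $2^{2n}(2n-1)$. Hence $\rk\le2(2n-1)^{1/(2n)}<3$.

The set $\mathcal P=\{3,5,\dots,4n+1\}$ has one point in each gap. The distances from $s\in\mathcal P$ to the $\alpha_i$ are distinct odd integers, and so are its distances to the $\beta_j$. Therefore
\[
\rho(H_\nu(s))\le\big((2n-1)!!\big)^{-1/n}\le\frac e{2n}.
\]
The last step uses $\ln(2k-1)\ge\frac12\int_{2k-2}^{2k}\ln x\,dx$. Theorem \ref{thm-two} gives $r\ge2n/e$, and so $r/\rk>\kappa/9$.

Now let $n\ge10$ and multiply the radii by $3$. Then $\iv Q$ contains a singular matrix, and the Krawczyk test fails for every trial box. Theorem \ref{thm-formula} still applies. For $k<n$, the matrix $H_1(s)^k$ is supported on the $k$th cyclic diagonal, with entries at most $3^k/(2k-1)!!$. Moreover, $H_1(s)^n\le10^{-4}I$. So the row sums of $L$ are at most
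\[
(1-10^{-4})^{-1}\sum_{k\ge0}\frac{3^k}{(2k-1)!!}<10,
\]
and the same holds for the column sums of $R$. Also $1/(4n)\le|u_{ij}|\le4n$ on $\mathcal P$. With $\tilde X=0$, formula \eqref{encl} gives
\[
|X_{ij}|\le\frac{100\,(1+2\ln(4n))}{|4(j-i)+2|}\,\max_{k,l}|\iv F_{kl}|\qquad\text{for all }X\in\Xi .
\]
\end{example}

\begin{example}\label{ex2}
Keep the midpoints and the set $\mathcal P$ of Example \ref{ex1}, and let $A^\Delta=D^\Delta=J$. For $s\in\mathcal P$,
\[
\rho(H_\nu(s))\le\sum_{k=1}^n\frac1{2k-1}\sim\tfrac12\ln n,
\]
so $r\ge(2-o(1))/\ln n$. Put $X_{ij}=1/|S_{ij}|$, $x=\vect X$ and
\[
T=\sum_{i,j}X_{ij}=\sum_{|k|<n}\frac{n-|k|}{|4k+2|}\sim\frac n2\ln n .
\]
Then $x^\top|\Lambda|x=T$. The number $x^\top Q^\Delta x$ is the sum of the squared row sums and squared column sums of $X$, so it is at least $2T^2/n$. The Rayleigh quotient gives $1/\rk\ge2T/n\sim\ln n$. Together with Theorem \ref{thm-gap}(ii), this shows that $r/\rk\to2$.
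\end{example}

\begin{example}\label{ex3}
Let $n=3$, $q\ge4$, $a_i=-qi$, $d_j=qj+2$, $A^\Delta=\Pi$ and $D^\Delta=\Pi^\top$. The product of the $|S_{ij}|$ along \eqref{stair} is $16(q-2)^2(q+1)\le16q^3$. Hence $\rk<1.6\sqrt q$.

The six points $qi\pm1$ lie in the six gaps, and $\rho(H_\nu)\le(q-3)^{-2/3}$ at each of them. Thus $r\ge(q-3)^{2/3}$, and $r/\rk\to\infty$ as $q\to\infty$. For $q=10^6$, we get $\rk<1600$ and $r>9999$.
\end{example}

\section{Conclusion}\label{sec4}

For real interval generalized Sylvester equations with diagonal midpoints, the border of tractability lies between two and three uncertain coefficients. With two, regularity is decidable in polynomial time and every regular equation has an explicit enclosure, although the exact hull remains NP-hard. With three, regularity is coNP-hard, but a slack of $\sqrt2+\varepsilon$ in the radii suffices for a polynomial-time enclosure, even with four. For Sylvester equations with diagonal midpoints, the Krawczyk test is within a factor $2$ of optimal for symmetric radii and can be arbitrarily far from optimal otherwise.

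The closed-form enclosure needs $2g$ M-matrix inversions, so it is a natural second attempt when the cheaper Krawczyk test fails. We have not studied floating-point implementations. We also do not know whether the slack $\sqrt2$ in Theorem \ref{thm-four} can be reduced in polynomial time.

\end{document}
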